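# A short proof of the chi-squared limits of the adaptive Granger causality statistic

Claude

*Autonomous unpublished manuscript*

**Adaptive Granger causality analysis tests for a link between two neurons by comparing two $\ell_1$-regularized, exponentially weighted likelihood fits. It rests on a theorem of Sheikhattar et al.: as the forgetting factor $\beta$ tends to one, the de-biased deviance difference is chi-squared without a link and noncentral chi-squared for a link of size $\sqrt{(1-\beta)/(1+\beta)}$. We give a short, self-contained proof. We assume a logistic network of fixed size, a bounded and nondegenerate stimulus that is asymptotically stationary and ergodic, bounded parameters that are nearly constant over the memory of the filter, a record much longer than that memory, and a penalty of size $o((1-\beta)^{1/3})$. The main step is one differentiation, which shows that both regularized estimates can be replaced by a single nonrandom point. No limit theorem for an estimator is needed, and one calculation covers both hypotheses. We also show that the statistic diverges for links of larger order.**

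Granger causality | de-biased deviance | forgetting factor | point processes | Newton decrement

> **Significance**
>
> The thresholds and test strengths of adaptive Granger causality analysis come from two limiting distributions. Deriving them appears to require a distribution theory for regularized estimates from dependent, discounted data. We show that, for a network of fixed size in a nearly stationary regime, the only property of the estimates that matters is that the likelihood gradient is small there. This property is immediate from their definition.

The classical deviance difference of two nested models is asymptotically chi-squared under the null hypothesis (1) and noncentral chi-squared under local alternatives (2). Granger causality (GC) tests for spike trains are built on this theory (3). Sheikhattar et al. (4) introduced an adaptive GC (AGC) measure that discounts old data and penalizes the parameters. Their main result, Theorem S1, states that both limits survive after a rescaling and a bias correction. Related inference procedures have since been developed for higher-order spiking coordination (5) and magnetoencephalography (6).

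The approach of ref. 4 extends the classical analysis of deviance using de-biasing ideas from high-dimensional regression (7, 8). An argument of this kind passes through the estimators. First, it needs an error bound for the regularized estimate, such as that of ref. 9. Second, it needs the limiting law of a corrected estimate. Third, it transfers that law to the deviance difference under each hypothesis.

The closest earlier argument to ours is that of Dufour and Tuvaandorj (10). They apply the same correction to a general criterion function and reduce the result to Neyman's $C(\alpha)$ score statistic (11). Their Theorem 4.1 concerns the null hypothesis. It assumes root-$n$ consistent estimates, asymptotic normality of the score, and convergence of the Hessian. All three would remain to be proved for the AGC statistic.

In this paper, we reach the score statistic directly from the optimality conditions, under the null and the local alternative at once. What remains is a law of large numbers and a central limit theorem at a nonrandom parameter value. We prove both from the network model.

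## Theory

**Preliminaries and Notations.** Consider $C$ neurons with spike indicators $n_t^{(j)}\in\{0,1\}$. The covariate vector $x_t\in\mathbb R^M$ consists of the constant 1, a stimulus vector $s_t$ (possibly absent), and the spike counts of each neuron in fixed windows that partition the $L$ bins before $t$. Let $\psi(z):=\log(1+e^z)$. Given the stimulus sequence and all earlier spikes, the neurons fire independently in bin $t\ge1$, neuron $j$ with probability $\dot\psi(x_t'\omega_t^{(j)})$. The history before bin 1 is arbitrary. Dots denote derivatives, primes denote transposes, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm.

Fix a target neuron $c$, whose superscript we drop, and a source neuron $\tilde c$. After $k$ windows of $W$ bins each, put $T:=kW$ and

$$
w_t:=(1-\beta)\beta^{\,k-\lceil t/W\rceil},\qquad N:=\frac{1+\beta}{1-\beta},\qquad
\ell(z):=\sum_{t=1}^{T}w_t\big(n_t\,x_t'z-\psi(x_t'z)\big). \tag{1}
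$$

Order the coordinates so that the last $d$ describe the influence of $\tilde c$ on $c$; this $d$ is $M^{(d)}$ in ref. 4. Write the current true parameter as $\omega:=\omega_T=(\phi,\theta)$ with $\theta\in\mathbb R^d$. The GC link is absent when $\theta=0$. The reduced log-likelihood is $\ell_R(a):=\ell(a,0)$. The estimates $\widehat\omega$ and $\widehat\phi$ are maximizers of $\ell-\gamma\|\cdot\|_1$ and $\ell_R-\gamma\|\cdot\|_1$, respectively, where $\gamma>0$.

**The Test Statistic.** For a function $f$, define its de-biased value by $G_f:=2f-\dot f'\ddot f^{-1}\dot f$. The adaptive de-biased deviance difference is

$$
D:=N\big(G_\ell(\widehat\omega)-G_{\ell_R}(\widehat\phi)\big). \tag{2}
$$

This is the statistic of Eqs. 6 and 7 of ref. 4 in the form computed from data. Both deviances are measured from the log-likelihood at the true parameter, which cancels. We set $D=0$ if either Hessian is singular; the proof shows that the probability of this tends to zero.

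**Asymptotic Distribution of the Statistic.** All limits are taken as $\beta\to1$ and $\beta^k\to0$, with $C$, $M$, $L$, and $W$ fixed. We use three conditions.

*A1 (stimulus).* The stimulus is bounded. It can be realized jointly with a stationary ergodic sequence $(s_t^*)_{t\in\mathbb Z}$ such that $\operatorname{Cov}(s_0^*)$ is nonsingular and $\mathbb P(s_t\ne s_t^*)\to0$ as $t\to\infty$.

*A2 (parameters).* The true parameters are nonrandom and uniformly bounded, and may depend on $\beta$. There are fixed vectors $\omega_*^{(j)}$ such that

$$
\sum_t w_t\,|\omega_t^{(j)}-\omega_*^{(j)}|\to0\ \text{ for every } j,\qquad
\sqrt N\sum_t w_t\,|\omega_t-\omega|\to0 .
$$

*A3 (penalty).* $N\gamma^3\to0$.

The coupling in A1 exists for stationary ergodic stimuli, and for aperiodic positive Harris recurrent Markov stimuli with any initial law (12). Condition A2 holds whenever the parameters are constant in time and converge as $\beta\to1$, which includes the null hypothesis, local alternatives, and fixed alternatives. It always implies $\omega\to\omega_*$. Condition A3 includes the scaling of ref. 9, which is $\gamma\asymp\sqrt{(1-\beta)\log M}$ in the normalization of Eq. 1.

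**Theorem 1.** *Assume A1–A3. Let $J$ be the positive definite information matrix of Lemma 2, and let $q(\delta):=\min_a\,(a,\delta)'J(a,\delta)$. Then:*

i) *if $\theta=0$, then $D\to\chi^2(d)$ in distribution;*

ii) *if $\sqrt N\theta\to\delta$, then $D\to\chi^2(d,\nu)$ in distribution, where $\nu=q(\delta)$ is positive for $\delta\ne0$; and*

iii) *if $\sqrt N|\theta|\to\infty$, then $D\to\infty$ in probability.*

Parts *i* and *ii* are the two limits of Theorem S1. Ref. 4 allows coefficients of order at least $N^{-1/2}$, and part *iii* covers the larger orders, for which the noncentrality is infinite.

The proof has four steps: (*i*) removing the estimates, (*ii*) averaging the information, (*iii*) finding the law of the score, and (*iv*) projecting a Gaussian vector. The three lemmas are proved in *SI Appendix*, sections 1–3, below.

***(i) Removing the estimates.*** Write $H:=-\ddot f$, so that $G_f=2f+\dot f'H^{-1}\dot f$. Since $\partial_u\dot f=-Hu$, the derivative of $G_f$ in a direction $u$ is

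$$
\partial_uG_f=2u'\dot f-2u'\dot f-\dot f'H^{-1}(\partial_uH)H^{-1}\dot f. \tag{3}
$$

The linear terms cancel. Hence $G_f$ is almost constant where the gradient of $f$ is small.

**Lemma 1.** *Let $f$ be a concave $C^3$ function on a Euclidean space, with $\|H\|\le K$ and $\|\partial_uH\|\le K$ everywhere for all unit vectors $u$. Suppose that $H(a)\succeq2\kappa I$ for some $\kappa>0$, and that $|\dot f(a)|,|\dot f(b)|\le\varepsilon<\kappa^2/(2K)$. Then $H(b)$ is invertible and*

$$|G_f(b)-G_f(a)|\le K_1\varepsilon^3,$$

*where $K_1$ depends only on $K$ and $\kappa$.*

The correction $\dot f'H^{-1}\dot f$ is the squared Newton decrement. It is a standard estimate of twice the gap to the optimal value (13), and Bach (14) used it to analyze logistic regression. The use of concavity to localize $b$ is also classical (15).

***(ii) Averaging the information.*** The Hessian carries the weights $w_t$, whereas the variance of the scaled score carries the weights

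$$Nw_t^2=(1-\beta^2)(\beta^2)^{\,k-\lceil t/W\rceil}.$$

These are the original weights with $\beta^2$ in place of $\beta$. This explains the factor $N$, and it lets one argument handle both averages.

**Lemma 2.** *Under A1 and A2 there is a positive definite matrix $J$ such that, both for $v_t=w_t$ and for $v_t=Nw_t^2$,*

$$\sum_t v_t\,\ddot\psi(x_t'\omega_*)\,x_tx_t'\to J\quad\text{in probability.}$$

***(iii) Finding the law of the score.*** The Bernoulli moment generating function turns Lemma 2 into a central limit theorem.

**Lemma 3.** *Under A1 and A2, $\sqrt N\,\dot\ell(\omega)\to\mathcal N(0,J)$ in distribution.*

***(iv) Proof of parts i and ii.*** Suppose that $\sqrt N\theta\to\delta$; part *i* is included by taking $\delta=0$. Put $H:=-\ddot\ell$. The covariates are bounded and $\sum_tw_t\le W$, so $\ell$ and $\ell_R$ satisfy the derivative bounds of Lemma 1 with a fixed nonrandom $K$. In particular, $H$ is $K$-Lipschitz. By Lemma 2, $H\to J$ in probability, uniformly on any ball shrinking to $\omega_*$.

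The point $\omega^\circ:=(\phi,0)$ lies in both models and tends to $\omega_*$. With $h:=(0,\delta)$, Lemma 3 gives

$$
Y:=\sqrt N\,\dot\ell(\omega^\circ)=\sqrt N\,\dot\ell(\omega)+Jh+o_P(1)\ \to\ \mathcal N(Jh,J). \tag{4}
$$

By optimality, every coordinate of $\dot\ell(\widehat\omega)$ and $\dot\ell_R(\widehat\phi)$ has absolute value at most $\gamma$. Take $\varepsilon:=\gamma\sqrt M+|Y|/\sqrt N$ and $\kappa:=\lambda_{\min}(J)/3$. Then $N\varepsilon^3\to0$ in probability by A3. With probability tending to one, Lemma 1 applies to $\ell$ at the pair $(\omega^\circ,\widehat\omega)$ and to $\ell_R$ at the pair $(\phi,\widehat\phi)$. Since $\ell(\omega^\circ)=\ell_R(\phi)$,

$$
D=N\big(G_\ell(\omega^\circ)-G_{\ell_R}(\phi)\big)+o_P(1)
 =Y'J^{-1}Y-Y_R'(J_{RR})^{-1}Y_R+o_P(1), \tag{5}
$$

where the subscript $R$ selects the first $M-d$ coordinates.

Write the limit in Eq. 4 as $J^{1/2}\xi$ with $\xi\sim\mathcal N(J^{1/2}h,I)$. Let $V$ consist of the first $M-d$ columns of $J^{1/2}$. By Eq. 5, $D$ converges in distribution to

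$$|\xi|^2-\xi'V(V'V)^{-1}V'\xi .$$

This is the squared distance from $\xi$ to the column space of $V$, which has codimension $d$. Its law is therefore $\chi^2(d,\nu)$, where $\nu$ is the squared distance from $J^{1/2}h$ to that space. Thus $\nu=\min_a|J^{1/2}(a,\delta)|^2=q(\delta)\ge\lambda_{\min}(J)|\delta|^2$. ∎

This last projection is the usual geometric ending of Wilks' theorem (16). Part *iii* follows from the same lemmas (*SI Appendix*, section 4).

**Summary of Simplifications over Existing Work.**

i) The estimates enter through one inequality, the gradient bound $\gamma$. No restricted eigenvalue condition, oracle inequality, or corrected estimator is used.

ii) Lemma 1 replaces both the consistency assumption and the paired expansions of the likelihood and score in ref. 10. It also allows penalties of larger order than $N^{-1/2}$.

iii) Both models are evaluated at the same point. The alternative then differs from the null only by the mean $Jh$ in Eq. 4, and no partitioned inverse is computed.

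iv) No mixing estimate or martingale central limit theorem is invoked. The only outside results are the textbook facts listed in *SI Appendix*.

## Applications

**Power at Every Link Strength.** The $J$-statistic of ref. 4 uses a noncentral chi-squared distribution to approximate the probability of missing a link. Under A1–A3, this approximation holds whatever the rate of $\theta$. For each fixed threshold $y$,

$$
\mathbb P(D\le y)-F_{\chi^2(d,\,Nq(\theta))}(y)\to0, \tag{6}
$$

where $F$ denotes the distribution function. Indeed, every sequence $\beta\to1$ has a subsequence along which $\sqrt N\theta$ either converges or tends to infinity in norm. In the first case, both terms have the same limit by part *ii*. In the second, both tend to zero, the first by part *iii* and the second because $Nq(\theta)\to\infty$.

**A Worked Example.** Suppose that there is no stimulus and that all history coefficients vanish in the limit, so that neuron $j$ fires independently with probability $p_j$. Then $J=Wp_c(1-p_c)\,\mathbb E[xx']$, and the spike counts in $x$ are independent. If the counting windows have lengths $L_1,\dots,L_d$, the noncentrality is

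$$\nu=W\,p_c(1-p_c)\,p_{\tilde c}(1-p_{\tilde c})\sum_{i=1}^dL_i\delta_i^2 .$$

## Discussion and Concluding Remarks

**Summary and Extensions.** The bias correction makes the deviance insensitive to the point at which it is evaluated, and squaring exponential weights gives exponential weights again. These two facts account for the classical form of the limits.

The proof applies unchanged to any estimates whose gradients are $o_P(N^{-1/3})$, including approximate maximizers and fits with different penalties in the two models. Apart from boundedness, A1 and the structure of the covariates are used only in Lemma 2. The theorem therefore holds, under A2 and A3, for any logistic model with bounded predictable covariates that satisfy the conclusion of that lemma.

**Limitations.** The result is asymptotic and the dimension is fixed. It concerns the maximizers of the penalized likelihoods, and we do not analyze the numerical error of the recursive filter that approximates them.

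We have taken Theorem S1, and the description of its method, from the main text of ref. 4. That text defers the technical conditions to a supplement, which we were unable to consult. Conditions A1–A3 are thus our own explicit formulation and have not been compared with the supplement line by line.

## SI Appendix

Besides Slutsky's lemma and the continuous mapping theorem, we use three standard facts.

- Averages of a bounded stationary ergodic sequence converge in $L^1$ to its mean (17).
- A stationary ergodic sequence and an independent i.i.d. sequence are jointly ergodic (17).
- If $\mathbb Ee^{u'Z}\to e^{u'Ju/2}$ for every $u$, then $Z\to\mathcal N(0,J)$ in distribution (ref. 18, with the Cramér–Wold device).

Throughout, $B$ is a bound on $|x_t|$. Note that $0<\ddot\psi\le1/4$, and that $\dot\psi$ and $\ddot\psi$ are 1-Lipschitz.

### 1. Proof of Lemma 1

Write $b=a+ru$ with $|u|=1$ and $r\ge0$. We have $H\succeq\kappa I$ within distance $\kappa/K$ of $a$, and $H\succeq0$ everywhere. Hence

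$$2\varepsilon\ge u'\big(\dot f(a)-\dot f(b)\big)=\int_0^r u'H(a+\tau u)u\,d\tau\ge\kappa\min(r,\kappa/K).$$

As $2\varepsilon<\kappa^2/K$, this forces $r\le2\varepsilon/\kappa<\kappa/K$. On the segment from $a$ to $b$ we therefore have $H\succeq\kappa I$ and $|\dot f|\le(1+2K/\kappa)\varepsilon$. Integrating Eq. 3 along the segment gives the claim, with $K_1=2K\kappa^{-3}(1+2K/\kappa)^2$. ∎

### 2. Proof of Lemma 2

The network forgets its past whenever it is silent for $L$ bins. We use this to compare it with a stationary network, in the manner of Doeblin's coupling and coupling from the past (12, 19). Put $g(x):=\ddot\psi(x'\omega_*)xx'$. Both weight sequences are nondecreasing in $t$, satisfy $v_t\le2w_t\le2(1-\beta)$, and have sums tending to $W$.

*A stationary network.* Take i.i.d. uniform variables $U_t^{(j)}$ on $[0,1]$, $t\in\mathbb Z$, independent of the stimuli and the initial history. Let neuron $j$ fire in bin $t$ when $U_t^{(j)}$ is at most its firing probability. By boundedness, all firing probabilities, under the true or the limiting parameters, are at most some $p<1$. Call $L$ consecutive bins a *pause* if all their uniform variables exceed $p$. A pause empties the spike history. The probability $\rho_m$ that $m$ given consecutive bins contain no pause tends to zero as $m\to\infty$.

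Define $x_t^*$ by running the network from the last pause before $t$, with stimulus $s^*$ and parameters $\omega_*^{(j)}$. It is a fixed function of the shifted ergodic sequence $(s^*,U)$, so $(x_t^*)$ is stationary and ergodic. Set

$$J:=W\,\mathbb E\,g(x_0^*).$$

If $u'Ju=0$, then $u'x_0^*=0$ almost surely. Given $s^*$, every spike pattern on the preceding $L$ bins has positive probability. The empty pattern and the nonsingularity of $\operatorname{Cov}(s_0^*)$ force the constant and stimulus coordinates of $u$ to vanish. The patterns with a single spike force the other coordinates to vanish. Thus $J$ is positive definite.

*Its weighted averages.* Let $S_r:=\sum_{t=r}^T\big(g(x_t^*)-J/W\big)$. By the ergodic theorem and stationarity, for each $\epsilon>0$ there is a constant $K_\epsilon$ with $\mathbb E\|S_r\|\le\epsilon(T-r+1)+K_\epsilon$. Summation by parts, with $v_0:=0$, gives

$$\mathbb E\Big\|\sum_tv_t\big(g(x_t^*)-J/W\big)\Big\|\le\sum_r(v_r-v_{r-1})\,\mathbb E\|S_r\|\le\epsilon\sum_tv_t+K_\epsilon v_T .$$

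Since $v_T\to0$ and $\epsilon$ is arbitrary, $\sum_tv_tg(x_t^*)\to J$ in $L^1$.

*Comparison.* As $g$ is bounded on the covariates, it remains to show that $\sum_tw_t\mathbb P(x_t\ne x_t^*)\to0$. Call bin $r$ *bad* if $s_r\ne s_r^*$, or if some $U_r^{(j)}$ lies between $\dot\psi(x_r^{*\prime}\omega_r^{(j)})$ and $\dot\psi(x_r^{*\prime}\omega_*^{(j)})$. Because $U_r^{(j)}$ is independent of $x_r^*$, this event has probability

$$\pi_r\le\mathbb P(s_r\ne s_r^*)+B\sum_j|\omega_r^{(j)}-\omega_*^{(j)}|.$$

Hence $\sum_rw_r\pi_r\to0$ by A1 and A2.

Let $t>m$. If the $m$ bins before $t$ contain a pause and none of the bins $t-m,\dots,t$ is bad, then the two networks fire identically from the pause onward, and $x_t=x_t^*$. Since $w_t\le\beta^{-m}w_r$ for $t-m\le r\le t$,

$$\sum_tw_t\,\mathbb P(x_t\ne x_t^*)\le m(1-\beta)+W\rho_m+(m+1)\beta^{-m}\sum_rw_r\pi_r .$$

Let $\beta\to1$ and then $m\to\infty$. ∎

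### 3. Proof of Lemma 3

We use a product with mean one, a standard device in martingale limit theory (20). Put $\eta_t:=x_t'\omega_t$ and

$$Z:=\sqrt N\sum_tw_t\big(n_t-\dot\psi(\eta_t)\big)x_t .$$

By A2, $|Z-\sqrt N\dot\ell(\omega)|\le B^2\sqrt N\sum_tw_t|\omega_t-\omega|\to0$, so it suffices to treat $Z$.

Fix $u$ and let $a_t:=\sqrt Nw_t\,u'x_t$. Given the stimulus and the spikes before bin $t$, the mean of $e^{a_tn_t}$ is $e^{\psi(\eta_t+a_t)-\psi(\eta_t)}$. Successive conditioning yields

$$\mathbb E\,e^{u'Z-A}=1,\qquad A:=\sum_t\big(\psi(\eta_t+a_t)-\psi(\eta_t)-a_t\dot\psi(\eta_t)\big). \tag{S1}$$

By Taylor's theorem,

$$A=\tfrac12\sum_tNw_t^2\,(u'x_t)^2\,\ddot\psi(\zeta_t),\qquad |\zeta_t-\eta_t|\le|a_t|\le B|u|\sqrt{1-\beta^2}.$$

Thus $0\le A\le WB^2|u|^2/8$. Replacing each $\zeta_t$ by $x_t'\omega_*$ changes $A$ by $o(1)$, by A2 and $Nw_t^2\le2w_t$. Lemma 2 then gives $A\to A_\infty:=u'Ju/2$ in probability.

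Eq. S1 with $2u$ in place of $u$ shows that $\mathbb Ee^{2u'Z}\le e^{WB^2|u|^2/2}$. By Eq. S1, the Cauchy–Schwarz inequality, and bounded convergence,

$$\big|e^{-A_\infty}\mathbb Ee^{u'Z}-1\big|^2\le\mathbb Ee^{2u'Z}\cdot\mathbb E\big(e^{-A_\infty}-e^{-A}\big)^2\to0 .$$

Hence $\mathbb Ee^{u'Z}\to e^{u'Ju/2}$ for every $u$. ∎

### 4. Proof of Part iii of Theorem 1

Let $H:=-\ddot\ell$. As in the main text, $H(\omega)\to J$ in probability, so we may work on the event $H(\omega)\succeq J/2$. The function $\ddot\psi$ is at most $1/4$ and is bounded away from zero on bounded sets. Hence, for every radius $r$, there is a fixed $\kappa_r>0$ such that $H\succeq\kappa_rI$ within distance $r$ of $\omega$. For $z$ at distance $r$ from $\omega$, Taylor's formula and concavity give

$$\ell(\omega)-\ell(z)\ge\tfrac12\kappa_1\,r\min(r,1)-r\,|\dot\ell(\omega)|.$$

By Lemma 3 and $\sqrt N|\theta|\to\infty$, we have $|\dot\ell(\omega)|\le\frac14\kappa_1\min(|\theta|,1)$ with probability tending to one. Every point $z=(a,0)$ has $r\ge|\theta|$. On this event, therefore,

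$$\ell(\omega)-\ell_R(a)\ge\tfrac14\kappa_1\,r\min(r,1)\ge\tfrac14\kappa_1\min(|\theta|,1)^2\quad\text{for all }a. \tag{S2}$$

In particular, $\ell_R$ attains its maximum at some $\tilde\phi$. There, the left side of Eq. S2 is at most $-\ell_R(0)\le W\log2$, because $\ell\le0$. So $(\tilde\phi,0)$ lies within a fixed distance $r_0$ of $\omega$.

Take $\kappa:=\kappa_{r_0}/2$ and $\varepsilon:=\gamma\sqrt M+|\dot\ell(\omega)|$, so that $N\varepsilon^3\to0$ in probability. With probability tending to one, Lemma 1 applies to $\ell$ at $(\omega,\widehat\omega)$ and to $\ell_R$ at $(\tilde\phi,\widehat\phi)$. Since $G_\ell(\omega)\ge2\ell(\omega)$ and $G_{\ell_R}(\tilde\phi)=2\ell_R(\tilde\phi)$, Eq. S2 gives

$$D\ge\tfrac12\kappa_1N\min(|\theta|,1)^2-o_P(1),$$

which tends to infinity in probability. ∎
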